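\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tG}{\widetilde G}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Monotone tail ratio properties of Roy's largest root and a sharp bound on the error of its Euler characteristic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the null distribution of Roy's largest root for real Gaussian data of dimension $p$, with $m$ hypothesis and $p+r$ error degrees of freedom; $r=\infty$ is the white Wishart case. Its tail $G$ has a classical explicit approximation $\tG$, the expected Euler characteristic. We prove that, to the right of the last critical point of $\tG$, the ratio $G/\tG$ is nonincreasing in the threshold and, at a fixed value of $\tG$, nondecreasing in each of $p$, $m$ and $r$. The Tracy--Widom limit is therefore the worst case. In particular, $1\le G/\tG\le1.00855\ldots$ wherever $\tG\le1/6$ in this range, for all $p,m,r$, and the constant is the best possible. For central real Wishart matrices with an arbitrary covariance matrix, we prove that $G-G^2\le\tG\le G$ at all positive thresholds.
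\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60E15, 62H10; secondary 60B20, 62E17.

\noindent\emph{Keywords:} monotone tail ratio, largest root, expected Euler characteristic, Tracy--Widom distribution, probability inequalities.

\section{Summary and discussion}

Let $H$ and $W$ be independent real $p\times p$ Wishart matrices with identity covariance and with $m$ and $n:=p+r$ degrees of freedom. Here $p\ge1$, $m\ge1$ and $r\ge0$ are integers. The value $r=\infty$ is also allowed, with the convention $W/n=I$. Write $\theta:=(p,m,r)$, let $\la_1\ge\dots\ge\la_p$ be the eigenvalues of $(W/n)^{-1}H$, and put
\begin{equation}\label{eq:def}
G_\theta(t):=\P(\la_1>t),\qquad
\tG_\theta(t):=\sum_{k=1}^p(-1)^{k-1}\P(\la_k>t)
\end{equation}
for $t\ge0$. Up to scale, $\la_1$ is Roy's statistic in the multivariate analysis of variance. For $m=1$ it is Hotelling's $T^2$, and for $p=m=1$ it is the square of Student's statistic.

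Pinelis \cite{pinelis} proved that the ratio of the tails of any two Student distributions is monotone on the positive half-line. Thus that family is ordered by the degrees of freedom, and its limiting member gives a bound for all the others. Here we find an ordering with the same features in the three-parameter matrix family. It concerns a different ratio, $G_\theta/\tG_\theta$, which measures the error of a standard approximation.

The number $\tG_\theta(t)$ is the probability that an odd number of the $\la_k$ exceed $t$, so that $0\le\tG_\theta\le G_\theta$. It is also the expected Euler characteristic of the set of lines in $\R^p$ on which the quadratic form $H-tW/n$ is positive. Its use comes from a simple formula. Let $d:=\min(p,m)-1$ and
\[
\begin{aligned}
\xi(t)&:=t/(n+t),& w(x)&:=x^{(|m-p|-1)/2}(1-x)^{(r-1)/2}&&\text{if }r<\infty,\\
\xi(t)&:=t,& w(x)&:=x^{(|m-p|-1)/2}e^{-x/2}&&\text{if }r=\infty.
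\end{aligned}
\]
The $d+1$ nonzero values $x_k=\xi(\la_k)$ have a joint density proportional to
\begin{equation}\label{eq:joint}
\prod_k w(x_k)\prod_{j<k}|x_j-x_k|;
\end{equation}
see \cite{muirhead}. One then has \cite{KT08,kuriki}
\begin{equation}\label{eq:eec}
\tG_\theta(t)=\kappa_\theta\int_{\xi(t)}^{\xi(\infty)}w(x)J_\theta(x)\dd x.
\end{equation}
Here $\kappa_\theta>0$ is an explicit constant, and $J_\theta$ is the monic orthogonal polynomial of degree $d$ for the Jacobi weight $x^{|m-p|}(1-x)^r$ or, if $r=\infty$, the Laguerre weight $x^{|m-p|}e^{-x}$.

Let $z_\theta$ be the point such that $\xi(z_\theta)$ is the largest zero of $J_\theta$, with $z_\theta:=0$ if $d=0$. On $[z_\theta,\infty)$ the function $\tG_\theta$ decreases from $u_\theta:=\tG_\theta(z_\theta)$ to $0$. So, a function $\La_\theta$ on $(0,u_\theta)$ is defined by
\[
G_\theta(t)=\La_\theta\big(\tG_\theta(t)\big),\qquad t>z_\theta.
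\]
In statistical terms, $\La_\theta(u)$ is the true size of the test whose critical value is the largest solution of $\tG_\theta(t)=u$. If $d=0$ then $\La_\theta(u)=u$.

Next, let $F_1$ be the Tracy--Widom distribution function for real matrices \cite{TW}, and let $a_1$ be the largest zero of the Airy function $\Ai$. Put $u_*:=\frac12\int_{a_1}^\infty\Ai=0.637\ldots$, and define $\La$ on $(0,u_*)$ by
\[
1-F_1(x)=\La\Big(\frac12\int_x^\infty\Ai(s)\dd s\Big),\qquad x>a_1.
\]
Triples $\theta$ will be ordered coordinatewise.

\begin{theorem}\label{th:main}\
\begin{enumerate}[(i)]
\item If $\min(p,m)\ge2$, then $G_\theta/\tG_\theta$ is strictly decreasing on $(z_\theta,\infty)$, and $\La_\theta$ is strictly convex.
\item If $\theta\le\theta'$, then $u_\theta\ge u_{\theta'}$ and $\La_\theta\le\La_{\theta'}$ on $(0,u_{\theta'})$.
\item One has $u_\theta\ge u_*$ for all $\theta$. For each $u\in(0,u_*)$,
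\begin{equation}\label{eq:main}
u\le\La_\theta(u)\le\La(u),
\end{equation}
and $\La_\theta(u)\to\La(u)$ whenever $\min(p,m,r)\to\infty$.
\end{enumerate}
\end{theorem}

Both bounds in \eqref{eq:main} are therefore exact over the family. Moreover, a single constant controls the whole tail beyond the critical value.

\begin{corollary}\label{cor:tail}
Take any $\theta$ and $u\in(0,u_*)$, and let $t_u$ be the largest solution of $\tG_\theta(t)=u$. Then
\[
1\le\frac{G_\theta(t)}{\tG_\theta(t)}\le\frac{\La(u)}u\quad\text{for all }t\ge t_u,
\]
and no constant smaller than $\La(u)/u$ serves for all $\theta$. For $u=1/6$ the constant is $6(1-F_1(0))$.
\end{corollary}

Numerically, $F_1(0)=0.831908\ldots$ \cite{bornemann}, so that the last constant is $1.00855\ldots$. Also, $\La(0.05)\approx0.05008$ and $\La(0.01)\approx0.010002$. Thus a nominal $5\%$ test based on \eqref{eq:eec} has a true size between $5\%$ and $5.008\%$, in every dimension and for all degrees of freedom. For comparison, in the three examples with $\min(p,m)=2$ in \cite[Table~1]{J09}, the direct Tracy--Widom approximation gives values from $0.060$ to $0.067$ when the true $p$-value is $0.05$. No numerical evaluation is used in the proofs.

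A weaker bound, still free of the dimensions, holds in a much larger class of models. It comes from the following inequality.

\begin{theorem}\label{th:general}
Let $y_1,\dots,y_M$ be independent standard Gaussian vectors in $\R^p$, let $c_1,\dots,c_M$ be any real numbers, and let $t\ge0$. Let $N$ be the number of eigenvalues of $\sum_jc_jy_jy_j^T$ that exceed $t$. Then
\[
\P(N\ge k+1)\le\P(N\ge1)\P(N\ge k),\qquad k=1,2,\dots.
\]
\end{theorem}

\begin{corollary}\label{cor:general}
Let $\la_1\ge\dots\ge\la_p$ be either
\begin{enumerate}[(a)]
\item the eigenvalues of a central real Wishart matrix with $m$ degrees of freedom and any covariance matrix $\Sigma$, or
\item the roots of $\det(X^TAX-\la X^TBX)=0$. Here $X=\Omega^{1/2}Y\Sigma^{1/2}$, the $M\times p$ matrix $Y$ is standard Gaussian, $\Omega$ and $\Sigma$ are positive definite, $A$ and $B$ are nonnegative definite, and $\operatorname{rank}B\ge p$.
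\end{enumerate}
Define $G$ and $\tG$ as in \eqref{eq:def}. Then
\begin{equation}\label{eq:square}
0\le G(t)-\tG(t)\le G(t)^2\quad\text{for all }t>0.
\end{equation}
\end{corollary}

Case (b) covers Roy's statistic for centered observations that are correlated and have unequal scales. The exponent $2$ in \eqref{eq:square} cannot be increased, even for $\Sigma=I$ and at the cost of a constant factor. This follows from Theorem~\ref{th:main}(iii) and the relation
\begin{equation}\label{eq:asymp}
\La(u)-u\sim\frac{u^2}{12\ln(1/u)}\quad\text{as }u\downarrow0,
\end{equation}
which is checked at the end of the paper; cf.\ \cite[Theorem~5.4]{kuriki}. We do not know whether the sharp bound \eqref{eq:main} extends to cases (a) and (b).

In the Wishart case, \eqref{eq:eec} is the approximation of Hanumara and Thompson \cite{HT}. Kuriki and Takemura \cite{KT01,KT08} derived it geometrically, treated the beta case as well, and found the asymptotics of the error as $t\to\infty$ for a fixed matrix size. The general theorem of Taylor, Takemura and Adler \cite{TTA} likewise concerns high thresholds for a fixed Gaussian field. The closest earlier work is that of Kuriki \cite{kuriki}, who found the Airy limit of $\tG_\theta$ and showed that it is close to $1-F_1$ in the upper tail. Theorem~\ref{th:main} shows that the error in that limit is the supremum of all the finite-sample errors. We know of no earlier bound on the relative error that is uniform in the dimension and the degrees of freedom. For a given $\theta$, the tail $G_\theta$ can also be computed from a Pfaffian \cite{chiani}; on the computation of $\tG$ for non-white Wishart matrices, see \cite{TJKZ}.

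The idea behind part (ii) of Theorem~\ref{th:main} is to remove a degree of freedom gradually, by letting the weight of one observation go from $1$ to $0$. Both $G$ and $\tG$ then satisfy the same parabolic equation in the weight and the threshold. A minimum principle shows that every tangent line of the convex function $\La_\theta$ lies below $\La_{\theta'}$. The equation is a form of Muirhead's system \cite{muirhead70}; an equation of this kind for the spiked Tracy--Widom limit is due to Bloemendal and Vir\'ag \cite{BV}.

\section{Proofs}

\begin{proof}[Proof of part (i) of Theorem~\ref{th:main}]
We work in the variable $x=\xi(t)\in(0,\bar x)$, where $\bar x:=\xi(\infty)$. Let $\rho$ be the probability density proportional to \eqref{eq:joint} in $d$ variables, with the same $w$. Put
\[
\pi(v):=\prod_{k=1}^d(v-x_k),\qquad P(x,v):=\int_{(0,x)^d}\pi(v)\,\rho\dd x_1\cdots\dd x_d.
\]
By \eqref{eq:joint}, the density of the largest point and the alternating sum of the densities of the ordered points are
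\[
g(x)=\kappa_\theta w(x)P(x,x)\quad\text{and}\quad\tilde g(x)=\kappa_\theta w(x)P(\bar x,x).
\]
Thus $J:=J_\theta=P(\bar x,\cdot)$.

Let $\sigma(v):=v(1-v)$ if $r<\infty$, and $\sigma(v):=v$ if $r=\infty$. Then $\sigma w$ vanishes at $0$ and $\bar x$, and $\tau:=2(\sigma w)'/w$ is a linear function. Define
\[
Lf:=\sigma f''+\tau f'-\Big(d\tau'+\frac{d(d-1)}2\sigma''\Big)f.
\]
Expanding $\sigma(x_k)$ and $\tau(x_k)$ about $v$ and pairing the terms $(j,k)$ and $(k,j)$, one finds
\[
\sum_k\frac{\partial}{\partial x_k}\Big(\frac{\sigma(x_k)\pi(v)}{v-x_k}\,\rho\Big)
=\rho\sum_k\frac{\pi(v)}{v-x_k}\Big(\frac{\tau(x_k)}2+\sum_{j\ne k}\frac{\sigma(x_k)}{x_k-x_j}\Big)
=\frac\rho2\,L\pi(v).
\]
Integrate this over $(0,x)^d$. Only the faces $x_k=x$ contribute. For $x=\bar x$ this gives $LJ=0$. For $x\le v<\bar x$ it gives $LP(x,v)>0$, with $L$ acting on $v$.

Now fix $x>\xi(z_\theta)$ and let $V(v):=(\sigma w)^2(J\,\partial_vP-PJ')$. Then $V'=\sigma w^2J\,LP>0$ on $[x,\bar x)$ and $V(\bar x-)=0$. Hence $V(x)<0$. Since $P(x,x)=\int\rho\prod_k(x-x_k)_+$, the derivative of $P(x,x)$ in $x$ equals $\partial_vP(x,v)|_{v=x}$. So, the inequality $V(x)<0$ says that $g/\tilde g$ has a negative derivative at $x$.

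The slope of $\La_\theta$ at $\tG_\theta(t)$ is $(g/\tilde g)(\xi(t))$, and therefore $\La_\theta$ is strictly convex. As $\La_\theta(0+)=0$, the ratio $\La_\theta(u)/u$ is strictly increasing. This is the assertion about $G_\theta/\tG_\theta$.
\end{proof}

Part (ii) requires three lemmas. From now on, $Y$ is an $M\times p$ standard Gaussian matrix with rows $y_1^T,\dots,y_M^T$. For $c\in\R^M$, let $N_c$ be the number of positive eigenvalues of
\[
Y^T\diag(c)Y=\sum_jc_jy_jy_j^T.
\]

\begin{lemma}\label{lem:pde}
For any real function $\varphi$ on $\{0,\dots,p\}$, the function $\Phi(c):=\E\varphi(N_c)$ is smooth where all $c_j\ne0$. Let $D_j:=c_j\,\partial/\partial c_j$. If in addition $c_i\ne c_j$ for all $j\ne i$, then
\begin{equation}\label{eq:pde}
2D_i^2\Phi+pD_i\Phi+\sum_{j\ne i}\frac{c_j}{c_i-c_j}(D_i-D_j)\Phi=0.
\end{equation}
\end{lemma}

\begin{proof}
Write $\langle f\rangle:=\E\varphi(N_c)f(Y)$. Absorb $|c_j|$ into the variance of $y_j$ and differentiate the Gaussian density. This shows that $\Phi$ is smooth and
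\begin{equation}\label{eq:moments}
\langle|y_j|^2\rangle=(2D_j+p)\Phi,\qquad
\langle|y_i|^4\rangle=(2D_i+p)(2D_i+p+2)\Phi.
\end{equation}
Let $Z$ be a linear vector field whose flow preserves $N_c$, and let $f$ be a polynomial. Changing variables along the flow and differentiating at time $0$, one gets
\[
\big\langle Zf+f\operatorname{div}Z-\tfrac12f\,Z|Y|^2\big\rangle=0,\qquad|Y|^2:=\sum_j|y_j|^2.
\]
The field $Z=c_j\,y_j\cdot\nabla_{y_i}-c_i\,y_i\cdot\nabla_{y_j}$ preserves the matrix $Y^T\diag(c)Y$. With $f=y_i\cdot y_j$ it yields
\[
(c_i-c_j)\langle(y_i\cdot y_j)^2\rangle=c_i\langle|y_i|^2\rangle-c_j\langle|y_j|^2\rangle.
\]
The field $Z=\sum_jy_{jl}\,\partial/\partial y_{jk}$ changes that matrix by a congruence, and so it preserves $N_c$. Take $f=y_{ik}y_{il}$ and sum over $k$ and $l$ to obtain
\[
\langle|y_i|^4\rangle+\sum_{j\ne i}\langle(y_i\cdot y_j)^2\rangle=(M+p+1)\langle|y_i|^2\rangle.
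\]
Substituting the previous identity and \eqref{eq:moments} here gives \eqref{eq:pde}.
\end{proof}

The next lemma is a version of the Kac--Rice formula; cf.\ \cite{AW}.

\begin{lemma}\label{lem:KR}
Let $2\le p\le M$ and $\ell\in\{0,1\}$. Let $C_t$ be an invertible diagonal $M\times M$ matrix depending smoothly on $t>0$, and put $S_t:=Y^TC_tY-\ell tI$. Almost surely, the kernel of $S_t$ is one-dimensional whenever $\det S_t=0$; let then $S_t^\circ$ be the restriction of $S_t$ to the orthogonal complement of the kernel. For any Borel function $\psi(t,S)\ge0$ of $t$ and the spectrum of $S$,
\begin{equation}\label{eq:KR}
\E\sum_{t>0:\ \det S_t=0}\psi(t,S_t^\circ)
=\int_0^\infty\dd t\int\nu_t(\mathrm dx)\,\E\big(|\det S_{t,x}|\,\psi(t,S_{t,x})\big).
\end{equation}
Here
\[
S_{t,x}:=Y_1^TP_xC_tP_xY_1-\ell tI,
\]
$Y_1$ is an $M\times(p-1)$ standard Gaussian matrix, and $P_x$ is the orthogonal projection onto $(C_tx)^\perp$. The measure $\nu_t$ is carried by $\{x\in\R^M\setminus\{0\}\colon x^TC_tx=\ell t\}$. Its density with respect to the surface measure is a positive constant times $|x^T(\partial_tC_t)x-\ell|\,|C_tx|^{-p}e^{-|x|^2/2}$.
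\end{lemma}

\begin{proof}
Consider $F(Y;e,t):=S_te$, where $e$ is a unit vector in $\R^p$ and $Ye\ne0$. The last restriction is harmless, since $Y$ has rank $p$ almost surely. For $e=(1,0,\dots,0)^T$ and $Y=(x,Y_1)$,
\[
F=\big(x^TC_tx-\ell t,\ Y_1^TC_tx\big).
\]
The differential of $F$ in $Y$ is onto, because $C_tx\ne0$; by rotation, this is so for every $e$. Hence $\{F=0\}$ is a manifold. By Sard's theorem, for almost all $Y$ every zero of $F(Y;\cdot)$ is nondegenerate.

At a zero with the above $e$, one has $P_xY_1=Y_1$ and $S_t=0\oplus S_{t,x}$. The absolute Jacobian of $F$ in $(e,t)$ there is
\[
|x^T(\partial_tC_t)x-\ell|\,|\det S_{t,x}|,
\]
which proves the claim about the kernel.

Apply the coarea formula to the projections of $\{F=0\}$ onto $Y$ and onto $(e,t)$. It expresses the expected sum of $\psi$ over the zeros as the integral in $(e,t)$ of $\E\big(\psi\,|\det\partial_{(e,t)}F|\,\delta(F)\big)$, where $\delta(F)$ stands for the surface measure on $\{Y\colon F=0\}$ divided by the normal Jacobian of $F$ in $Y$. This integrand does not depend on $e$. Given $x$, the vector $Y_1^TC_tx$ is independent of $P_xY_1$ and has density $(2\pi|C_tx|^2)^{-(p-1)/2}$ at $0$. The first coordinate of $F$ contributes the surface measure in $x$ divided by $2|C_tx|$. Each root $t$ is counted twice, for $\pm e$, and \eqref{eq:KR} follows.
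\end{proof}

We now describe the removal of one degree of freedom. Fix $\theta'=(p,m,r)$ with $r<\infty$, and let $\theta$ be $(p,m-1,r)$ or $(p,m,r-1)$. Assume that $d\ge1$ for both triples. As long as $r$ is finite we use $W$ in place of $W/n$, so that $\xi(t)=t/(1+t)$ for both triples. This rescaling of $t$ does not affect $\La_\theta$ or $u_\theta$.

Let $M:=m+n$. Take $i=1$ if $m$ is being reduced, and $i=M$ if $r$ is. For $a\in[0,1]$ and $t>0$, obtain $c(a,t)$ from the vector
\[
(\underbrace{1,\dots,1}_{m},\underbrace{-t,\dots,-t}_{n})
\]
by multiplying its $i$th coordinate by $a$. Put
\[
G(a,t):=\P(N_{c(a,t)}\ge1),\qquad\tG(a,t):=\P(N_{c(a,t)}\text{ is odd}).
\]
These functions are $G_\theta,\tG_\theta$ at $a=0$ and $G_{\theta'},\tG_{\theta'}$ at $a=1$.

\begin{lemma}\label{lem:barrier}
There is a positive $t_*<\min(z_\theta,z_{\theta'})$ such that $\tG_\theta$ is increasing on $[t_*,z_\theta]$ and $\partial_t\tG(a,t_*)\ge0$ for all $a\in(0,1]$.
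\end{lemma}

\begin{proof}
Fix $a\in(0,1]$ and use Lemma~\ref{lem:KR} with $\ell=0$ and $C=C_t=\diag c(a,t)$. Almost surely $\partial_tS_t$ is negative definite and $\det S_t$ has at most $p$ roots. At the $k$th largest positive root, $\det(-S_t^\circ)$ has the sign $(-1)^{k-1}$. Therefore
\begin{equation}\label{eq:derivative}
-\partial_t\tG(a,t)=\int\E\det(-S_{t,x})\,\nu_t(\mathrm dx)\quad\text{for almost all }t.
\end{equation}
By the Cauchy--Binet formula, $\E\det(-S_{t,x})$ is $(p-1)!$ times the coefficient of $z^{p-1}$ in $\det(I-zP_xCP_x)$. By Cramer's rule,
\[
\det(I-zP_xCP_x)=\frac{\det(I-zC)}{|Cx|^2}\sum_j\frac{c_j^2x_j^2}{1-zc_j}.
\]
Let $\omega_j:=|c_j|x_j^2$. The condition $x^TCx=0$ means that $\sum_{j\le m}\omega_j=\sum_{l>m}\omega_l=:\omega>0$. Hence
\[
\sum_j\frac{c_j^2x_j^2}{1-zc_j}
=\sum_{j\le m<l}\frac{\omega_j\omega_l}{\omega}\,\frac{c_j-c_l}{(1-zc_j)(1-zc_l)}.
\]
So, $\E\det(-S_{t,x})$ is a combination, with nonnegative weights not all zero, of the coefficients of $z^{p-1}$ in the products $\prod_{h\ne j,l}(1-zc_h)$ with $j\le m<l$.

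Let $Q_{\theta'}(t)$ be the coefficient of $z^{p-1}$ in $(1-z)^{m-1}(1+tz)^{n-1}$, and define $Q_\theta$ likewise, with $m$ or $n$ reduced by $1$. The coefficient that corresponds to a pair $(j,l)$ is $Q_{\theta'}(t)$ if $i\in\{j,l\}$, and $aQ_{\theta'}(t)+(1-a)Q_\theta(t)$ otherwise. Taking $a=1$ and comparing \eqref{eq:derivative} with \eqref{eq:eec}, we see that $Q_{\theta'}(t)$ has the sign of $J_{\theta'}(\xi(t))$ for almost all $t$. The same argument applies to $\theta$. By \eqref{eq:derivative} and continuity, for every $a\in(0,1]$ we then have $\partial_t\tG(a,t)\ge0$ on any open interval where $J_\theta(\xi(t))$ and $J_{\theta'}(\xi(t))$ are both negative.

Recall the following property of kernel polynomials \cite[Chapter~I, Section~7]{chihara}. If $P_k$ are the orthogonal polynomials for a weight on $(0,1)$, and $P_k^*$ are those for that weight multiplied by $x$ or by $1-x$, then the zeros of $P_k^*$ strictly interlace with those of $P_k$ and with those of $P_{k+1}$. The polynomials $J_\theta$ and $J_{\theta'}$ form such a pair. Indeed, they have the same degree and one exponent differing by $1$, unless $m\le p$ is being reduced. In that case $J_\theta$ has the degree lower by $1$ and the exponent of $x$ higher by $1$.

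Thus the smaller of their two largest zeros exceeds all their remaining zeros. Both polynomials are monic, so any $t_*$ slightly less than $\min(z_\theta,z_{\theta'})$ will do.
\end{proof}

\begin{proof}[Proof of part (ii) of Theorem~\ref{th:main}]
Suppose first that both triples are finite. By \eqref{eq:joint}, $\La_\theta$ and $u_\theta$ are symmetric in $p$ and $m$. Also, the claim is trivial if $d=0$ for $\theta$. So, it is enough to consider $\theta$ and $\theta'$ as in Lemma~\ref{lem:barrier}.

Take any $\gamma>0$ and let $\Phi(a,t):=G(a,t)-\gamma\tG(a,t)$, with $\Phi(a,\infty):=0$. This function is continuous on $[0,1]\times[t_*,\infty]$. Indeed, the matrices involved are almost surely nonsingular, and $0\le\tG(a,t)\le G(a,t)\le\max(G_\theta(t),G_{\theta'}(t))$. We claim that
\begin{equation}\label{eq:min}
\min_{t\in[t_*,\infty]}\Phi(1,t)\ge\min_{t\in[t_*,\infty]}\Phi(0,t).
\end{equation}

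Let $D:=a\,\partial_a$, which is $D_i$ in the notation of Lemma~\ref{lem:pde}. Since $N_c$ is unchanged when $c$ is multiplied by a positive number,
\[
\sum_{j>m}D_j\Phi=t\,\partial_t\Phi=-\sum_{j\le m}D_j\Phi.
\]
Consider a point with $a>0$ and $\partial_t\Phi=0$. Both of these sums vanish there. If $a=1$, the terms of each sum are equal by symmetry, and so
\begin{equation}\label{eq:edge}
D\Phi=0.
\end{equation}
If $a<1$, let $k\in\{m,n\}$ be the size of the block of indices that contains $i$, and let $l$ be any index in the other block. Then \eqref{eq:pde} becomes
\begin{equation}\label{eq:inside}
2D^2\Phi+bD\Phi=0,\qquad b:=p-\frac k{1-a}-\frac{(M-k)|c_l|}{|c_i|+|c_l|}<p.
\end{equation}

For $\delta\in(0,1)$ and $\varepsilon>0$, let $(a,t)$ be a minimum point of $\Psi:=\Phi-\varepsilon a^{-p}$ on $[\delta,1]\times[t_*,\infty]$. Suppose that $a>\delta$. Then $t<\infty$, because $\Psi(\delta,\infty)<\Psi(a,\infty)$.

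Next, $\partial_t\Phi=0$ at this point. That is clear if $t>t_*$. If $t=t_*$, then $\partial_t\Phi\ge0$ by minimality, while $\partial_t\Phi\le0$ by Lemma~\ref{lem:barrier} and because $G(a,\cdot)$ is nonincreasing.

If $a=1$, then \eqref{eq:edge} gives $D\Psi=\varepsilon p>0$, which is impossible at a minimum. If $a<1$, then $D\Psi=0$ and $D^2\Psi\ge0$, so that
\[
2D^2\Phi+bD\Phi\ge\varepsilon pa^{-p}(2p-b)>0,
\]
contrary to \eqref{eq:inside}. Hence $a=\delta$. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ proves \eqref{eq:min}.

By Lemma~\ref{lem:barrier}, $\tG_\theta\le u_\theta$ on $[t_*,\infty)$. So, \eqref{eq:min} implies $1-\gamma u_{\theta'}\ge-\gamma u_\theta$ for all $\gamma>0$, whence $u_{\theta'}\le u_\theta$.

Now take $u\in(0,u_{\theta'})$ and let $\gamma:=\La_\theta'(u)$. The function $\Phi(0,\cdot)$ is decreasing on $[t_*,z_\theta]$. By part (i), its minimum on $[z_\theta,\infty]$ is $\La_\theta(u)-\gamma u$. Therefore \eqref{eq:min} yields
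\[
\La_{\theta'}(u)-\gamma u\ge\La_\theta(u)-\gamma u,
\]
as required.

It remains to allow $r=\infty$. Return to the scaling $W/n$, fix $p,m\ge2$, and let $r\to\infty$. Since $W/n\to I$ in probability, the functions $G_{(p,m,r)}$ and $\tG_{(p,m,r)}$ converge locally uniformly on $(0,\infty)$ to their counterparts for $r=\infty$. Also, $z_{(p,m,r)}\to z_{(p,m,\infty)}$, by the limit relation between the Jacobi and Laguerre polynomials \cite[(5.3.4)]{szego}. Hence $u_{(p,m,r)}\to u_{(p,m,\infty)}$. For $u\in(0,u_{(p,m,\infty)})$, the largest solutions of $\tG_{(p,m,r)}(t)=u$ converge as well, by strict monotonicity, and so
\begin{equation}\label{eq:rlimit}
\La_{(p,m,r)}(u)\to\La_{(p,m,\infty)}(u).
\end{equation}
The inequalities already proved now pass to the limit.
\end{proof}

\begin{proof}[Proof of part (iii) of Theorem~\ref{th:main}]
Let $\theta_k:=(k,k,\infty)$ and $t_k(x):=4k+2(2k)^{1/3}x$. By Johnstone's theorem \cite{J01}, $G_{\theta_k}(t_k(x))\to1-F_1(x)$ as $k\to\infty$. The limit of $\tG$ was found in \cite{kuriki}; we recall the argument for this sequence. With the value of $\kappa_\theta$ given there, \eqref{eq:eec} reads
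\[
-\tG_{\theta_k}'(t)=\frac{\Gamma((k+1)/2)}{\sqrt{2t}\;\Gamma(k/2)}\,(-1)^{k-1}e^{-t/2}L_{k-1}(t),
\]
where $L_{k-1}$ is the Laguerre polynomial. The Plancherel--Rotach formula \cite[Theorem~8.22.8]{szego} states that
\[
(-1)^{k-1}(2k)^{1/3}e^{-t_k(x)/2}L_{k-1}(t_k(x))\to\Ai(x)
\]
locally uniformly in $x$. Hence $-\frac{\mathrm d}{\mathrm dx}\tG_{\theta_k}(t_k(x))\to\frac12\Ai(x)$ locally uniformly. The bound $0\le\tG_{\theta_k}\le G_{\theta_k}$ controls large $x$, and so $\tG_{\theta_k}(t_k(x))\to\frac12\int_x^\infty\Ai$, also locally uniformly. All zeros of $L_{k-1}$ are less than $4k=t_k(0)$ \cite[Theorem~6.31.2]{szego}; consequently $t_k^{-1}(z_{\theta_k})\to a_1$.

As in the proof of \eqref{eq:rlimit}, it follows that $u_{\theta_k}\to u_*$ and $\La_{\theta_k}\to\La$ on $(0,u_*)$. Every $\theta$ satisfies $\theta\le\theta_k$ for large $k$. So, part (ii) gives $u_\theta\ge u_*$ and the upper bound in \eqref{eq:main}. The lower bound holds since $\tG_\theta\le G_\theta$.

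Finally, given $u\in(0,u_*)$ and $\varepsilon>0$, one can choose $k$ and then, by \eqref{eq:rlimit}, a finite $r_0$ such that $\La_{(k,k,r_0)}(u)>\La(u)-\varepsilon$. By part (ii), this inequality persists for all $\theta\ge(k,k,r_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The case $d=0$ is trivial. Otherwise, by Theorem~\ref{th:main}(i), the maximum of $G_\theta/\tG_\theta$ on $[t_u,\infty)$ is $\La_\theta(u)/u$. By part (iii), the supremum of this over $\theta$ is $\La(u)/u$. For the last statement, use $\int_0^\infty\Ai=1/3$.
\end{proof}

We turn to Theorem~\ref{th:general}. A random vector $\mu$ is called associated \cite{EPW} if $\Cov(f(\mu),g(\mu))\ge0$ for all coordinatewise nondecreasing $f$ and $g$ for which the covariance exists. For white Wishart matrices the following lemma is due to Dykstra and Hewett \cite{DH}.

\begin{lemma}\label{lem:assoc}
For any real symmetric $M\times M$ matrix $C$, the ordered eigenvalues of $Y^TCY$ are associated.
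\end{lemma}

\begin{proof}
By rotation invariance, we may assume that $C=\diag(c)$, and we may discard the zero $c_j$. Association is preserved under convergence in distribution \cite{EPW}. So, it suffices to treat $R_M$, where
\[
R_0:=\varepsilon\diag(1,\dots,p),\qquad R_j:=R_{j-1}+c_jy_jy_j^T,\qquad\varepsilon>0.
\]
Given the ordered spectrum $\mu$ of $R_{j-1}$, the ordered spectrum $\la$ of $R_j$ is distributed as that of $\diag(\mu)+c_jyy^T$, with $y$ standard Gaussian. For each $y$ the latter spectrum is nondecreasing in $\mu$. Hence $\E(f(\la)\mid\mu)$ is nondecreasing in $\mu$ whenever $f$ is nondecreasing.

For distinct $\mu_l$ the conditional density of $\la$ is well known; see e.g.\ \cite{FR}. The $\la_k$ range over a product of open intervals, determined by interlacing with $\mu$, and
\[
|c_j|\,y_l^2=\frac{\prod_k|\mu_l-\la_k|}{\prod_{k\ne l}|\mu_l-\mu_k|},\qquad c_j|y|^2=\sum_k(\la_k-\mu_k),
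\]
where $y_l$ here denotes the $l$th coordinate of $y$. By Cauchy's determinant, the Jacobian of the map $\la\mapsto(y_l^2)_l$ is proportional to $\prod_{k<l}(\la_k-\la_l)$. So, the density is proportional to
\[
\prod_{k<l}(\la_k-\la_l)\ \prod_k\Big(e^{-\la_k/(2c_j)}\prod_l|\la_k-\mu_l|^{-1/2}\Big).
\]
In particular, the $\la_k$ are again distinct. The mixed second derivatives of the logarithm of this density are $(\la_k-\la_l)^{-2}>0$. A density on a product of intervals with this property is that of an associated vector, by the FKG inequality \cite{KR}. Now use induction on $j$ and the identity
\[
\Cov(f(\la),g(\la))=\E\Cov(f(\la),g(\la)\mid\mu)+\Cov\big(\E(f(\la)\mid\mu),\E(g(\la)\mid\mu)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Let first $t=0$, so that $N=N_c$. Discard the zero $c_j$ and put $C:=\diag(c)$. If $p=1$ then $N\le1$, and if $p\ge M$ then $N$ is almost surely constant. The claim is trivial in these cases, and also for $k\ge p$. So, assume that $1\le k<p<M$.

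Apply Lemma~\ref{lem:KR} with $\ell=1$ and the constant matrix $C$, counting only the largest eigenvalue $s$ of $Y^TCY$. Let $\mu_1\ge\dots\ge\mu_{p-1}$ be the eigenvalues of $Y_1^TP_xCP_xY_1$, and put $\Delta_s:=\prod_j(s-\mu_j)_+$. Then
\begin{align*}
\P(N\ge1)&=\int_0^\infty\dd s\int\nu_s(\mathrm dx)\,\E\Delta_s,\\
\P(N\ge k+1)&=\int_0^\infty\dd s\int\nu_s(\mathrm dx)\,\E\big(\Delta_s\,\mathbf I\{\mu_k>0\}\big).
\end{align*}
The function $\Delta_s$ is nonincreasing in $\mu$. By Lemma~\ref{lem:assoc}, the last expectation is at most $\P(\mu_k>0)\E\Delta_s$. It remains to show that $\P(\mu_k>0)\le\P(N\ge k)$ for each $x$.

By Sylvester's law of inertia, $N$ is the positive index of the quadratic form $C$ on the column span $U$ of $Y$. This span is a uniformly distributed $p$-dimensional subspace of $\R^M$. Similarly, the number of positive $\mu_j$ is the positive index of $C$ on a uniformly distributed $(p-1)$-dimensional subspace of $(Cx)^\perp$. The intersection $U\cap(Cx)^\perp$ is such a subspace, and the positive index cannot grow on passing to a subspace. This completes the case $t=0$.

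For $t>0$, append $n$ further independent vectors with weights $-t/n$, and let $n\to\infty$. The resulting matrix converges almost surely to $\sum_{j\le M}c_jy_jy_j^T-tI$. This limit is almost surely nonsingular, since its determinant is a nonzero polynomial in $Y$. So, the number of positive eigenvalues converges to $N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $N$ be the number of the $\la_k$ that exceed $t$. In case (a), the nonzero $\la_k$ are distributed as the nonzero eigenvalues of $\sum_{j\le p}c_jy_jy_j^T$, where $y_j\in\R^m$ and the $c_j$ are the eigenvalues of $\Sigma$. In case (b), $N$ is distributed as $N_c$, where $c$ is the spectrum of $\Omega^{1/2}(A-tB)\Omega^{1/2}$. Thus Theorem~\ref{th:general} applies in both cases, and
\[
0\le G(t)-\tG(t)=\P(N\in\{2,4,\dots\})\le\P(N\ge2)\le G(t)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:asymp}]
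By \cite{FS}, $F_1(x)=\det(I-K_x)$, where $K_x$ is the operator on $L^2(0,\infty)$ with kernel $\Ai(x+a+b)$. The trace of $K_x$ is $u:=\frac12\int_x^\infty\Ai$, and $u\sim\Ai(x)/(2\sqrt x)$ as $x\to\infty$. One has $\Ai(x+s)\le\Ai(x)e^{-s\sqrt x}$ for $x,s\ge0$. So, the Fredholm expansion and Hadamard's inequality give
\[
\La(u)-u=\frac12\int_0^\infty\!\!\int_0^\infty\big(\Ai(x+a+b)^2-\Ai(x+2a)\Ai(x+2b)\big)\dd a\dd b+O(u^3).
\]
Since $(\ln\Ai)'(x)\sim-\sqrt x$ and $(\ln\Ai)''(x)\sim-1/(2\sqrt x)$, dominated convergence shows that the first term on the right is asymptotic to
\[
\frac{\Ai(x)^2}{4\sqrt x}\int_0^\infty\!\!\int_0^\infty(a-b)^2e^{-2\sqrt x\,(a+b)}\dd a\dd b\sim\frac{u^2}{8x^{3/2}}.
\]
Finally, $\ln(1/u)\sim\frac23x^{3/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

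\bibitem{BV} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices I. \emph{Probab. Theory Related Fields}, 156:795--825, 2013.

\bibitem{bornemann} F. Bornemann. On the numerical evaluation of distributions in random matrix theory: a review. \emph{Markov Process. Related Fields}, 16:803--866, 2010.

\bibitem{chiani} M. Chiani. Distribution of the largest root of a matrix for Roy's test in multivariate analysis of variance. \emph{J. Multivariate Anal.}, 143:467--471, 2016.

\bibitem{chihara} T. S. Chihara. \emph{An Introduction to Orthogonal Polynomials}. Gordon and Breach, 1978.

\bibitem{DH} R. L. Dykstra and J. E. Hewett. Positive dependence of the roots of a Wishart matrix. \emph{Ann. Statist.}, 6:235--238, 1978.

\bibitem{EPW} J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474, 1967.

\bibitem{FS} P. L. Ferrari and H. Spohn. A determinantal formula for the GOE Tracy--Widom distribution. \emph{J. Phys. A}, 38:L557--L561, 2005.

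\bibitem{FR} P. J. Forrester and E. M. Rains. Interpretations of some parameter dependent generalizations of classical matrix ensembles. \emph{Probab. Theory Related Fields}, 131:1--61, 2005.

\bibitem{HT} R. C. Hanumara and W. A. Thompson, Jr. Percentage points of the extreme roots of a Wishart matrix. \emph{Biometrika}, 55:505--512, 1968.

\bibitem{J01} I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.}, 29:295--327, 2001.

\bibitem{J09} I. M. Johnstone. Approximate null distribution of the largest root in multivariate analysis. \emph{Ann. Appl. Stat.}, 3:1616--1633, 2009.

\bibitem{KR} S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{J. Multivariate Anal.}, 10:467--498, 1980.

\bibitem{kuriki} S. Kuriki. Expected Euler characteristic method for the largest eigenvalue: (skew-)orthogonal polynomial approach. arXiv:2308.08228, 2023.

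\bibitem{KT01} S. Kuriki and A. Takemura. Tail probabilities of the maxima of multilinear forms and their applications. \emph{Ann. Statist.}, 29:328--371, 2001.

\bibitem{KT08} S. Kuriki and A. Takemura. Euler characteristic heuristic for approximating the distribution of the largest eigenvalue of an orthogonally invariant random matrix. \emph{J. Statist. Plann. Inference}, 138:3357--3378, 2008.

\bibitem{muirhead70} R. J. Muirhead. Systems of partial differential equations for hypergeometric functions of matrix argument. \emph{Ann. Math. Statist.}, 41:991--1001, 1970.

\bibitem{muirhead} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem{pinelis} I. Pinelis. Monotone tail and moment ratio properties of Student's family of distributions. arXiv:1101.3289, 2011.

\bibitem{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

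\bibitem{TJKZ} N. Takayama, L. Jiu, S. Kuriki, and Y. Zhang. Computation of the expected Euler characteristic for the largest eigenvalue of a real non-central Wishart matrix. arXiv:1903.10099, 2019.

\bibitem{TTA} J. Taylor, A. Takemura, and R. J. Adler. Validity of the expected Euler characteristic heuristic. \emph{Ann. Probab.}, 33:1362--1396, 2005.

\bibitem{TW} C. A. Tracy and H. Widom. On orthogonal and symplectic matrix ensembles. \emph{Comm. Math. Phys.}, 177:727--754, 1996.

\end{thebibliography}

\end{document}
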